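# Feedback Complexity of Parameter-Free Acceleration via a Conservation Law for H-Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

ODE models and performance estimation problems describe first-order methods whose coefficients are fixed in advance. For strongly convex objectives, the optimal coefficients depend on the strong convexity parameter $\mu$. We determine, up to universal constants, what it costs not to know $\mu$ and how quickly feedback removes this cost. We first prove a conservation law: for ODE models and fixed-step methods, the integral of the convergence exponent against $\mu^{-3/2}d\mu$ is at most a constant times the running time. Our main theorem concerns deterministic methods that may inspect their history and redesign their coefficients $k$ times. With $N$ gradient evaluations, the best guarantee valid for all $\mu$ is $\exp(-\Theta(N\sqrt{\mu/L}/\log^{(k+1)}N))$, where $\log^{(k+1)}$ is the iterated logarithm. If the guarantee must hold at all intermediate times, the iterated logarithm becomes $1+(\log N)/(k+1)$. Nesterov's rate therefore takes $\log^*N-O(1)$ rounds of feedback in the first setting and $\Theta(\log N)$ rounds in the second.

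## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is $\mu$-strongly convex and $\mu$ is unknown. In discrete time, $\nabla f$ is $L$-Lipschitz with a known constant, normalized to $L=1$, and we write $\kappa=1/\mu$. Kim and Yang [15] analyze ODE models for (1) of the form

$$\dot X(t)=-\int_0^tH(t,\tau)\nabla f(X(\tau))\,d\tau,\qquad X(0)=x_0, \tag{2}$$

where $H$ is called the H-kernel. These dynamics are the continuous-time counterparts of the fixed-step methods treated by performance estimation problems (PEP) [8]. When $\mu$ is known, fixed-step methods are minimax optimal among all first-order methods [7, 24]. However, every kernel in [15] with an accelerated linear rate has $\mu$ built into it, and the methods known to reach Nesterov's rate without $\mu$ react to observed norms or function values. Is this feedback necessary, and if so, how much of it?

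In this paper, we answer both questions. We first show that a kernel can only redistribute its convergence exponent among the values of $\mu$, because a weighted integral of the exponent is bounded by the running time. Up to constants, this is the only obstruction (Theorems 1 and 2). For example, a single fixed-step method attains the complexity $O(\sqrt\kappa\log^{1+\delta}(2\kappa)\log(1/\varepsilon))$ for all $\kappa$ and $\varepsilon$ if $\delta>0$, and none does if $\delta=0$.

We then consider the whole range between fixed-step and fully adaptive methods. A method with $k$ rounds of feedback may, on $k$ occasions, use everything it has seen to choose a new fixed-step method. Theorem 3 gives the optimal slowdown relative to the rate $\exp(-N\sqrt\mu)$:

| Rounds of feedback | Guarantee at time $N$ | Guarantee at all times up to $N$ |
|---|---|---|
| $0$ | $\Theta(\log N)$ | $\Theta(\log N)$ |
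| $1$ | $\Theta(\log\log N)$ | $\Theta(\log N)$ |
| $k$ | $\Theta(\log^{(k+1)}N)$ | $\Theta(1+(\log N)/(k+1))$ |

The first hierarchy is a nonlinear phenomenon. On quadratics, one round at the end suffices, because the conjugate gradient iterate can be computed from a completed run of gradient descent. Our lower bound combines the conservation law with non-quadratic functions that reveal their structure only near the minimizer.

### 1.1 Related work

**Methods without feedback.** Roulet and d'Aspremont [22] search over a grid of restart schedules. Fercoq and Qu [10] give a single schedule with logarithmic overhead, in the spirit of the universal restarts of [17]. Our upper bound for $k=0$ is thus essentially known, and we show that its logarithm is necessary. Arjevani and Shamir [3, Section 4.1] conclude that oblivious methods without access to $\mu$ have complexity linear in $\kappa$. By Corollary 1, this conclusion does not hold for the order of the complexity. Remark 1 gives a precise sense in which gradient descent is nevertheless unimprovable.

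**Methods with feedback.** Adaptive restarting is studied in [21, 23, 9], and methods such as [2, 16] attain the optimal complexity without knowing $\mu$. Our test compares decrements of $f$, as in [2]. We are not aware of earlier lower bounds on the amount of feedback required. An iterated-logarithm tradeoff between rounds and samples is known for best-arm identification [1].

**Conservation laws and lower bounds.** The function theory behind Section 3 is classical. It underlies Bode's sensitivity integral [5] and Ingham's theorem on the decay of Fourier transforms [12]. Continuous-time lower bounds for a fixed function class appear in [18], and exact oracle lower bounds in [6, 7]. See [11] for recent results on the minimax optimality of fixed-step methods. One component of our hard instance is Nesterov's chain function [20].

## 2 Preliminaries and notations

**Function classes.** We denote by $\mathcal F_{\alpha,\beta}$ the class of continuously differentiable $\alpha$-strongly convex functions with $\beta$-Lipschitz gradient, allowing $\beta=\infty$. The minimizer is $x^*$, and $\Delta(x)=f(x)-f(x^*)$. For $N\ge2$, we define the iterated logarithms

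$$\ell_0=\log_2N,\qquad \ell_{r+1}=\max\{1,\log_2\ell_r\}.$$

**Flows.** A *flow* is a system (2) on $[0,T]$ with a measurable kernel satisfying $|H|\le1$. This bound fixes the unit of time. It holds for every equation $\ddot X+\gamma(t)\dot X+\nabla f(X)=0$ with $\gamma\ge0$ and $\dot X(0)=0$, whose kernel is $\exp(-\int_\tau^t\gamma)$ [14].

**Stages and feedback.** A query at $x$ returns $f(x)$ and $\nabla f(x)$. A *stage* of length $n$ is specified by vectors $b_m\in\mathbb R^d$ and scalars $a_{mi}$, and queries the points

$$x_m=b_m-\sum_{1\le i<m}a_{mi}\nabla f(x_i),\qquad m=1,\dots,n. \tag{3}$$

An *output* of the stage is a further point $x_{n+1}$ of the same form. A *fixed-step method* is a single stage with $b_m=x_0$ and predetermined scalars.

A *method with $k$ rounds of feedback* runs at most $k+1$ stages and returns an output of the last one. The length, vectors and scalars of each stage are arbitrary deterministic functions of $x_0$ and of all answers received in earlier stages. No restriction is placed on memory, computation or the size of the coefficients.

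**Blocks.** A *block* is a run of Nesterov's accelerated gradient method (AGM), or of its ODE model with kernel $\tau^3/t^3$, started from rest. A block of *level* $j$ consists of $2^j$ steps of AGM. For $\mu\in(0,1]$, let $j_\mu$ be the least integer with $2^{j_\mu}\ge4/\sqrt\mu$. Then $2^{-j_\mu}>\sqrt\mu/8$.

**Proposition 1.** *Let a block start at $x$ and end at $x^+$.*

(a) *We have $\Delta(x^+)\le\min\{1,4/(\mu s^2)\}\Delta(x)$, where $s$ is the duration in continuous time and one plus the number of steps in discrete time.*

(b) *If the block has level $j_\mu-t$ with $t\ge0$, then $f(x)-f(x^+)\ge\frac34\,4^{-t}\Delta(x)$.*

*Proof.* The standard analysis [23, 26] gives $f(x^+)\le f(z)+2\|x-z\|^2/s^2$ for every $z$. Moreover, $\|x-x^*\|^2\le2\Delta(x)/\mu$. For (a), take $z=x$ and $z=x^*$. For (b), take $z=x+4^{-t}(x^*-x)$, and use convexity and $\mu s^2\ge16\cdot4^{-t}$. $\square$

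In particular, no block increases $f$, and a block of level $j_\mu$ divides $\Delta$ by at least four.

## 3 A conservation law for convergence rates

A *profile* is a nonnegative nondecreasing function $E$ of $\mu$. A flow or a fixed-step method with final point $\hat x$ *achieves* $E$ if

$$\Delta(\hat x)\le e^{-E(\mu)}\Delta(x_0)$$

for every $\mu$ with $E(\mu)>0$, every $x_0$, and every $f$ in the corresponding class. This class is $\mathcal F_{\mu,\infty}$ for flows, and $\mathcal F_{\mu,1}$ with $\mu<1$ for fixed-step methods.

### 3.1 Logarithmic integrals

On $f(x)=\lambda x^2/2$, the final point is $p(\lambda)x_0$ with $p(0)=1$. For a fixed-step method with $n$ queries, $p$ is a polynomial of degree at most $n$. For a flow, Picard iteration gives a power series whose $m$-th coefficient has modulus at most $T^{2m}/(2m)!$. Hence $|p(\lambda)|\le e^{T\sqrt{|\lambda|}}$ on $\mathbb C$. We write $d\nu(\lambda)=\lambda^{-3/2}(1-\lambda)^{-1/2}d\lambda$.

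**Lemma 1.** *Let $p(0)=1$.*

(a) *If $p$ is entire, $|p(\lambda)|\le e^{T\sqrt{|\lambda|}}$ on $\mathbb C$, and $|p|\le1$ on $[a,\infty)$ with $a>0$, then $\int_a^\infty\ln(1/|p|)\,\lambda^{-3/2}d\lambda\le\pi T$.*

(b) *If $p$ is a polynomial of degree at most $n$ and $|p|\le1$ on $[a,1]$ with $0<a<1$, then $\int_a^1\ln(1/|p|)\,d\nu\le2\pi n$.*

(c) *For any polynomial $p$ of degree at most $n$, let $E_j(p)=\max\{0,-\ln\max_{[4^{-j},1/2]}|p|\}$. Then*

$$\sum_{j\ge1}2^jE_j(p)\le16n. \tag{4}$$

The proof is given in Appendix A.

### 3.2 Achievable profiles

**Theorem 1.** *Let $E$ be a profile on $(0,\infty)$, and let $I=\int_0^\infty E(\mu)\mu^{-3/2}d\mu$.*

(a) *If a flow on $[0,T]$ achieves $E$, then $I\le2\pi T$.*

(b) *If $I\le T/\sqrt e$, then some flow on $[0,T]$ achieves $\lfloor E\rfloor$.*

**Theorem 2.** *Let $E$ be a profile on $(0,1)$, and let $I=\int_0^1E\,d\nu$.*

(a) *If a fixed-step method with $N$ queries achieves $E$, then $I\le4\pi N$.*

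(b) *If $E$ is constant on $[1/2,1)$ and $I\le N/\sqrt{2e}$, then some fixed-step method with $N$ queries achieves $\lfloor E\rfloor$.*

*Proof of Theorems 1 and 2.* If $E(a)>0$, then $|p(\lambda)|^2\le e^{-E(\lambda)}$ for all $\lambda\ge a$ in the domain of $E$. Both parts (a) follow from Lemma 1 by letting $a$ decrease to $\inf\{\mu:E(\mu)>0\}$.

For both parts (b), consider the integers $i\ge1$ such that $E(\mu)\ge i$ for some $\mu$. Let $\mu_i=\inf\{\mu:E(\mu)\ge i\}$ and $s_i=2\sqrt{e/\mu_i}$. Run consecutive blocks, the $i$-th having duration $s_i$ in continuous time and $\lceil s_i\rceil-1$ steps in discrete time. By Proposition 1 (a), the first $\lfloor E(\mu)\rfloor$ blocks each divide $\Delta$ by at least $e$, and the others do not increase it.

In continuous time, the total duration is $\sum_is_i=\sqrt e\sum_i\int_{\mu_i}^\infty\mu^{-3/2}d\mu\le\sqrt e\,I$. The kernel is the shifted AGM kernel within each block and zero elsewhere. In discrete time, $\mu_i\le1/2$ and $\nu([\mu_i,1))=2\sqrt{(1-\mu_i)/\mu_i}$, so $\sum_is_i\le\sqrt{2e}\,I$. $\square$

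Thus no single kernel has the guarantee $Ce^{-c\sqrt\mu T}$ for all $\mu$, because the corresponding integral diverges.

**Remark 1.** Gradient descent with unit step achieves $E(\mu)=-2N\ln(1-\mu)$ [25]. The substitution $\mu=\sin^2\phi$ gives $\int E\,d\nu=4\pi N$. Hence Theorem 2 (a) is sharp, and any gain over gradient descent on an interval of values of $\mu$ is paid for at other values.

### 3.3 An integral test

**Corollary 1.** *For a nondecreasing function $K:[1,\infty)\to[1,\infty)$, the following statements are equivalent.*

(a) *There are a constant $C$ and a single infinite fixed-step method whose output $\hat x_N$ after $N$ queries satisfies $\Delta(\hat x_N)\le\varepsilon\Delta(x_0)$ for all $\kappa\ge1$, $f\in\mathcal F_{1/\kappa,1}$, $\varepsilon\in(0,1/2]$ and $N\ge CK(\kappa)\ln(1/\varepsilon)$.*

(b) $\displaystyle\int_1^\infty\frac{d\kappa}{\sqrt\kappa\,K(\kappa)}<\infty$.

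*Proof.* Assume (a) and fix $a\in(0,1)$. For large $N$, the method achieves the profile equal to $N/(CK(1/\mu))$ for $\mu\ge a$ and to zero otherwise. Theorem 2 gives $\int_a^1\mu^{-3/2}K(1/\mu)^{-1}d\mu\le4\pi C$. Letting $a\to0$ proves (b).

Assume (b), and let $P_j=K(\max\{1,4^{j-3}\})$. Since $K$ is monotone, $S=\sum_{j\ge1}2^j/P_j$ is finite. For all $i,j\ge1$, create a block of level $j$ with label $iP_j$. Run the blocks in order of their labels, and output the end of the last completed block. The blocks with labels at most $V$ use at most $SV$ queries. Since $P_{j_\mu}\le K(\kappa)$, at least $m$ blocks of level $j_\mu$ are complete after $SmK(\kappa)$ queries. This proves (a). $\square$

## 4 Acceleration with few rounds of feedback

Consider the guarantee

$$\Delta(\hat x_n)\le4\exp\left(-\frac{n\sqrt\mu}{\Gamma}\right)\Delta(x_0)\quad\text{for all }x_0,\ \mu\in(0,1],\ f\in\mathcal F_{\mu,1}. \tag{5}$$

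Let $\Gamma_k(N)$ be the infimum of the $\Gamma>0$ for which, in every dimension, some method with $N$ queries and $k$ rounds of feedback satisfies (5) with $n=N$. Define $\Gamma_k^{\rm any}(N)$ in the same way, but require (5) for every $1\le n\le N$. In that case, $\hat x_n$ is an output of the current stage truncated at the $n$-th query overall. The following is our main result.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $N\ge2$ and $k\ge0$,*

$$c\,\ell_k\le\Gamma_k(N)\le C\,\ell_k,\qquad c\left(1+\frac{\ell_0}{k+1}\right)\le\Gamma_k^{\rm any}(N)\le C\left(1+\frac{\ell_0}{k+1}\right).$$

We prove the upper bounds in this section and the lower bounds in Section 5.

### 4.1 Testing a level

Our methods run blocks consecutively and output the end of the last completed block. Suppose a stage ends at $x$ and contains $m_j$ blocks of level $j$. We say that level $j$ *passes* if $m_j=0$, or if the last of these blocks decreases $f$ by at most $4^{2-m_j}(f(x_0)-f(x))$. Every block queries its starting point, so one additional query at $x$ decides all the tests.

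**Lemma 2.** *Level $j_\mu$ always passes. If a level $a=j_\mu-t$ with $t\ge8$ passes, and $m_a\ge\lfloor2^{t/2}y\rfloor$ for some $y\ge0$, then $\Delta(x)\le4^{-\lfloor y\rfloor}\Delta(x_0)$.*

*Proof.* Let $m=m_{j_\mu}\ge1$. The last block of level $j_\mu$ starts with $\Delta\le4^{1-m}\Delta(x_0)$, and $f(x_0)-f(x)\ge\frac34\Delta(x_0)$. Hence this level passes.

The second claim is trivial for $y<1$. For $y\ge1$, the inequality $2^{t/2}\ge t+5$ gives $m_a\ge t+3+y$. Applying Proposition 1 (b) to the last block of level $a$, we obtain
$$\Delta(x)\le\tfrac43\,4^t\,4^{2-m_a}\Delta(x_0)\le4^{-y}\Delta(x_0).\qquad\square$$

### 4.2 Fixed budget

The method maintains a window of $J$ consecutive levels, initially $\{1,\dots,\lceil\ell_0\rceil\}$. While $J\ge64$ and a round of feedback remains, it performs the following steps.

1. Run $m_j=\lfloor N/(J^22^j)\rfloor$ blocks of each level $j$ in the window.
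2. Let $a$ be the smallest level in the window that passes, or any level in the window if none does.
3. Replace the window by $\{a,\dots,a+J'-1\}$, where $J'=\lceil4\log_2J\rceil$.

The last stage runs $\lfloor N/(2J2^j)\rfloor$ blocks of each level $j$ in the final window.

Each exploratory stage uses at most $N/J+1\le2N/J$ queries, and $J'\le J/2$. These stages therefore use at most $N/16$ queries in total, and the last stage uses at most $N/2$. If $J\le64\ell_r$, then $J'\le25+4\log_2\ell_r\le64\ell_{r+1}$. Thus the final window has size $J\le64\ell_k$.

Let $y=N2^{-j_\mu}$. We claim that, before each stage, either $j_\mu$ lies in the window or $\Delta\le4^{-\lfloor y\rfloor}\Delta(x_0)$ already holds. This is true initially. If $j_\mu$ lies in the current window, it passes, so $a\le j_\mu$. If it lies outside the next window, then $t=j_\mu-a\ge J'\ge8$ and

$$m_a=\lfloor2^ty/J^2\rfloor\ge\lfloor2^{t/2}y\rfloor.$$

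Lemma 2 then proves the claim.

In either case, the output satisfies $\Delta\le4^{1-y/(2J)}\Delta(x_0)$. Since $y>N\sqrt\mu/8$, we conclude that $\Gamma_k(N)\le12J\le768\,\ell_k$.

### 4.3 Guarantees at all times

Let $q=\lceil\ell_0/(k+1)\rceil$, $K=2^q$ and $J=4q+8$, so that $2KJ\le2^{J/2}$. Stage $r=0,\dots,k$ has length $n_r=K^{r+1}$, and the method stops after $N\le K^{k+1}$ queries.

Each stage has a window of $J$ consecutive levels, initially $\{1,\dots,J\}$. It runs $m_j=\lfloor n_r/(2J2^j)\rfloor$ blocks of each level $j$ in the window. The $i$-th block of level $j$ has label $i2^j$, and the blocks are run in order of their labels. Unused queries are spent at the final point. The next window starts at the smallest passing level of the current one, or immediately above the current one if no level passes. By Lemma 2, $j_\mu$ never lies below the window.

We claim that, after $n'$ queries of stage $r$,

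$$\Delta\le4^{-\lfloor n'2^{-j_\mu}/(2J)\rfloor}\Delta(x_0). \tag{6}$$

If $j_\mu$ lies in the window, this holds because the blocks with labels at most $V$ use at most $JV$ queries. Suppose that $j_\mu$ lies above the window. For $r=0$, the exponent in (6) is zero. For $r\ge1$, let $r-s$ be the last earlier stage with a passing level, and let $a$ be its smallest passing level. Such a stage exists because $m_J=0$ in stage $0$. The current window starts at $a+(s-1)J$, so $t=j_\mu-a\ge sJ$. With $y=n_r2^{-j_\mu}$, stage $r-s$ had

$$m_a=\lfloor2^ty/(2JK^s)\rfloor\ge\lfloor2^{t/2}y\rfloor.$$

Lemma 2 now gives (6).

Finally, a total of $n$ queries satisfies $n\le n'+2n_{r-1}$, where $n_{-1}=0$. Applying (6) to the current stage and to the end of the previous one gives $\Delta(\hat x_n)\le4^{1-n2^{-j_\mu}/(6J)}\Delta(x_0)$. Hence $\Gamma_k^{\rm any}(N)\le36J$.

## 5 Matching lower bounds

By (4), a single query can be highly accurate at only a few scales $\mu=4^{-j}$. Consequently, there is a scale at which only a few queries of a given stage are accurate. We then hide a hard function so close to the minimizer that only these few queries can see it.

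### 5.1 Answering one stage

Fix $N\ge16$ and a history of queries and answers in $\mathbb R^d$. For $j\ge1$, a *$(j,t,\delta)$-state* consists of a subspace $U$ containing all past queries and a function $f$ on $U$ with the following properties:

- $f\in\mathcal F_{\alpha,\beta}$ with $\alpha=4^{-j}-t/N>0$ and $\beta=\frac34+t/N$;
- $f$ reproduces all past answers;
- every past query is at distance at least $\delta$ from the minimizer of $f$.

We can always enlarge $U$ by adding $\frac14\|\cdot\|^2$ in the new directions. This preserves the parameters of the state.

**Proposition 2.** *Let $J\ge1$ be an integer. Consider a $(j_0,t,\delta)$-state with $(t+4)/N<4^{-(j_0+J-1)}$ and $d\ge\dim U+3(N+1)$, followed by an arbitrary stage of length $n\le N$.*

(a) *For some $j\in\{j_0,\dots,j_0+J-1\}$, the stage can be answered so that the extended history has a $(j,t+4,\delta^+)$-state of dimension at most $\dim U+3(N+1)$, where*

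$$\delta^+=\delta N^{-11}\exp\left(-49\,n2^{-j}/\sqrt J\right).$$

(b) *Given an output rule for the stage, there are $j\in\{j_0,\dots,j_0+J-1\}$ and a function on $\mathbb R^d$, with the curvature bounds of a $(j,t+4,\cdot)$-state, that reproduces the earlier answers and on which the output satisfies*

$$\|\hat x-x^*\|\ge\delta N^{-5}\exp\left(-16\,n2^{-j}/J\right).$$

The proof is given in Appendix B.

### 5.2 Proof of the lower bounds in Theorem 3

We use the classical oracle lower bound [19, 7] in the following form. For every deterministic method with $N$ queries in sufficiently high dimension, some $f\in\mathcal F_{1/4,1}$ has $\Delta(\hat x)\ge e^{-CN}\Delta(x_0)>0$, with $C$ universal. It implies that $\Gamma_k(N)$ and $\Gamma_k^{\rm any}(N)$ are bounded below by a universal constant. We may therefore assume $\ell_k\ge24$ for the first bound, and $\ell_0\ge24(k+1)$ for the second. In both cases,

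$$N\ge2^{24},\qquad k+1\le\ell_0,\qquad 4(k+1)/N\le\tfrac18N^{-1/2}. \tag{7}$$

Let $d=1+3(k+1)(N+1)$ and $x_0=0$. We start from $f(u)=\frac14(u-1)^2$ on a line and count $x_0$ as a past query. This is a $(1,0,1)$-state.

All scales used below satisfy $4^{-j}\ge N^{-1/2}$. By (7), Proposition 2 applies at every stage, and the final function belongs to $\mathcal F_{\mu,1}$ with $\mu=\frac12 4^{-j}$, where $j$ is the final scale. Since $\|\nabla f(x_0)\|=\frac12$, we have $\Delta(x_0)\le1/(8\mu)$. Also, $\Delta(\hat x_n)\ge\frac\mu2\|\hat x_n-x^*\|^2$. Hence (5) implies

$$\frac{n2^{-j}}{\sqrt2\,\Gamma}\le2\ln\frac1\mu+2\ln\frac1{\|\hat x_n-x^*\|}. \tag{8}$$

**Fixed budget.** By inserting empty stages, we may assume that there are exactly $k+1$ stages. Define

$$J_0=\lfloor\ell_0/8\rfloor,\qquad J_{r+1}=\lfloor\tfrac18\log_2J_r\rfloor\quad(r<k).$$

By induction, $J_r\ge\ell_r/16$, because $(\ell-4)/8-1\ge\ell/16$ for $\ell\ge24$. We also have $\sum_{i=r}^kJ_i\le2J_r$.

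We answer stage $r<k$ using Proposition 2 (a) with $J=J_r$, and the last stage using Proposition 2 (b) with $J=J_k$. Let $j_{r+1}$ be the scale chosen in stage $r$, and let $j=j_{k+1}$. All candidate scales are at most $2J_0\le\ell_0/4$, as required. For $r<k$, we have $j-j_{r+1}\le2J_{r+1}$ and $\sqrt{J_r}\ge16^{J_{r+1}}$, so

$$2^{-j_{r+1}}/\sqrt{J_r}\le2^{-j}\,4^{-J_{r+1}}.$$

The $J_r$ are distinct positive integers, which gives $\sum_{r<k}4^{-J_{r+1}}\le\frac43\,4^{-J_k}\le1/(3J_k)$. Multiplying the factors in Proposition 2, we obtain

$$\ln\frac1{\|\hat x_N-x^*\|}\le11(k+1)\ln N+\frac{33\,N2^{-j}}{J_k}.$$

Here $N2^{-j}/J_k\ge N^{3/4}/\ell_0$, whereas $(k+1)\ln N$ and $\ln(1/\mu)$ are $O(\log^2N)$. The right-hand side of (8) is therefore at most a universal constant times $N2^{-j}/J_k$. This proves $\Gamma\ge cJ_k\ge c\,\ell_k/16$.

**Guarantees at all times.** By padding, we may assume that the method makes exactly $N$ queries. Let $J=\lfloor\ell_0/(8(k+1))\rfloor\ge3$ and $K=4^J$, so that $K^{k+1}\le N^{1/4}$. Call a stage *long* if its length $n$ satisfies $n\ge K\max\{M,\sqrt N\}$, where $M$ is the number of earlier queries. Any other stage multiplies $\max\{M,\sqrt N\}$ by less than $K^2$. Hence a long stage must occur.

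We answer the stages before the first long one using Proposition 2 (a) with the single candidate scale $1$. To the output $\hat x_{M+n}$ of the first long stage, we apply Proposition 2 (b) with candidate scales $1,\dots,J$. For some $j\le J$, this gives

$$\ln\frac1{\|\hat x_{M+n}-x^*\|}\le11(k+1)\ln N+25M+\frac{16\,n2^{-j}}J.$$

Since $n2^{-j}/J\ge n/K\ge\max\{M,\sqrt N\}$, the right-hand side is at most a universal constant times $n2^{-j}/J$. Applying (8) at time $M+n$ gives $\Gamma\ge cJ$. This completes the proof of Theorem 3. $\square$

**Remark 2.** Proposition 2 (a) concerns all queries of a stage. Applied once with $J=\lfloor\ell_0/8\rfloor$, it shows that even the best iterate of a fixed-step method suffers a slowdown of order at least $\sqrt{\log N}$. We do not know whether the correct order for this variant is $\log N$. Theorem 3 is unaffected by this gap.

**Remark 3.** Our guarantees ask for the best accuracy within a given time. If a relative accuracy $\varepsilon$ is prescribed instead, running $\lceil\log_4(1/\varepsilon)\rceil$ blocks of each level in increasing order reaches it after $O(\sqrt\kappa\log(1/\varepsilon))$ queries. By Corollary 1, no single fixed-step method does so for all $\varepsilon$.

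## 6 Conclusion

We have shown that the dynamics covered by H-kernels and fixed-step PEP obey a conservation law across strong convexity parameters, and that this law characterizes their achievable rates up to constants. Combined with a nonlinear construction, it determines the value of every additional round of feedback. Fixed-step designs such as [13, 24] are optimal for one function class, but no bounded number of redesigns makes a method optimal for all strongly convex classes at once. Our lower bounds with feedback concern deterministic methods with scalar coefficients. Extensions to randomized methods and to preconditioned stages remain open.

## A Proof of Lemma 1

(a) The function $F(z)=p(a+z^2)$ has exponential type at most $T$ and is bounded on $\mathbb R$. Such functions satisfy the Poisson inequality [4, Chapter 6]

$$\ln|F(iy)|\le Ty+\frac y\pi\int_{\mathbb R}\frac{\ln|F(x)|}{x^2+y^2}\,dx,\qquad y>0.$$

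At $y=\sqrt a$, the left-hand side vanishes. Substituting $\lambda=a+x^2$ gives

$$\int_a^\infty\frac{\ln(1/|p(\lambda)|)}{\lambda\sqrt{\lambda-a}}\,d\lambda\le\pi T.$$

The numerator is nonnegative and $\lambda-a\le\lambda$, which proves (a).

(b) Let $g$ be the Green function of the complement of $[a,1]$ with pole at infinity. Then $g(0)=2\operatorname{artanh}\sqrt a$, and the harmonic measure at $0$ has density $\sqrt a/(\pi\lambda\sqrt{(\lambda-a)(1-\lambda)})$ on $[a,1]$. The function $\ln|p|-ng$ is subharmonic and bounded above on the complement, including near infinity. Therefore

$$\int_a^1\frac{\ln(1/|p(\lambda)|)}{\lambda\sqrt{(\lambda-a)(1-\lambda)}}\,d\lambda\le2\pi n\,\frac{\operatorname{artanh}\sqrt a}{\sqrt a}\le\frac{2\pi n}{\sqrt{1-a}}.$$

Since $\lambda-a\le(1-a)\lambda$ on $[a,1]$, part (b) follows.

(c) Fix $j_0$ with $E_{j_0}(p)>0$, and apply (b) to $p(\lambda/2)$ with $a=2\cdot4^{-j_0}$. The intervals $[2\cdot4^{-j},4\cdot4^{-j}]$, $1\le j\le j_0$, are disjoint. The $j$-th has $\nu$-measure at least $(\sqrt2-1)2^j$, and the integrand on it is at least $E_j(p)$. Thus $\sum_{j\le j_0}2^jE_j(p)\le2\pi n/(\sqrt2-1)\le16n$. Taking the supremum over such $j_0$ proves (c). $\square$

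## B Proof of Proposition 2

### B.1 A gate around the minimizer

The next lemma activates new coordinates near the minimizer without changing the old components of the gradient at the queries.

**Lemma 3.** *Let $f\in\mathcal F_{\alpha,\beta}$ on $U$ have minimizer $c$, where $\alpha>1/N$. Let $\delta>0$, and let at most $N+1$ points $u_m\in U$ be given. There is a continuously differentiable $\chi:U\to[0,1]$, depending only on $c$, $\delta$ and these points, with the following properties.*

(a) *We have $\chi=1$ near $c$, and both $\chi$ and $\nabla\chi$ vanish at distance at least $\delta$ from $c$.*

(b) *For every $m$, $\chi(u_m)\in\{0,1\}$ and $\nabla\chi(u_m)=0$.*

(c) *Suppose that $Q$ and $Q+\psi$ belong to $\mathcal F_{\alpha,\beta}$ on a Euclidean space $V$, and that $|\psi|\le\tau^2$ and $\|\nabla\psi\|\le\tau$ for $\tau=\delta N^{-3}$. Then*

$$\hat f(u,v)=f(u)+Q(v)+\chi(u)\psi(v)$$

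*belongs to $\mathcal F_{\alpha-1/N,\,\beta+1/N}$, and its minimizer is $(c,\arg\min(Q+\psi))$.*

*Proof.* The interval $(\delta/2,\delta)$ contains an open interval of length $h=\delta/(4N)$ that avoids all the numbers $\|u_m-c\|$. Let $\chi$ be radial about $c$, with a $C^1$ profile that falls from one to zero across this interval along two quadratic pieces. Then (a) and (b) hold. Moreover, $\|\nabla\chi\|\le2/h$, and $\|\nabla^2\chi\|\le4/h^2$ almost everywhere.

The gradient of $\hat f$ is locally Lipschitz. Almost everywhere, its Hessian is the sum of

$$\operatorname{diag}\left(\nabla^2f,\ (1-\chi)\nabla^2Q+\chi\nabla^2(Q+\psi)\right)$$

and a matrix of norm at most $|\psi|\|\nabla^2\chi\|+\|\nabla\psi\|\|\nabla\chi\|$. The first matrix has spectrum in $[\alpha,\beta]$. Since $\tau/h\le1/(4N)$, the second has norm at most $4\tau^2/h^2+2\tau/h\le1/N$. Finally, $\nabla\hat f$ vanishes at the stated point because $\chi=1$ near $c$. $\square$

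In both applications below, $Q$ is a quadratic form and the queries of earlier stages have $v=0$. By (a), their answers do not change.

### B.2 Choosing the scale

We first enlarge $U$ to contain all the vectors $b_m$ of the stage. Let $f$ be the function of the state and $c$ its minimizer. Let $u_m$ be the points (3) generated on $f$, including the output in case (b). Take $\chi$ from Lemma 3, and put $s_m=\chi(u_m)$. Define polynomials by

$$y_m(\lambda)=-\lambda\sum_{i<m}a_{mi}\,(y_i(\lambda)-s_i),\qquad p_m=1-y_m.$$

They satisfy $p_m(0)=1$ and $\deg p_m\le n$. They do not depend on the scale, which we are still free to choose.

Fix $j\in\{j_0,\dots,j_0+J-1\}$, and let $\lambda_m$ maximize $|p_m|$ on $[4^{-j},1/2]$. Choose $V\perp U$ with one coordinate $v_l$ for each point $u_l$. With $\sigma=\delta N^{-5}$, let $Z_l$ consist of $\sigma$ and all the numbers $\sigma y_m(\lambda_l)$. Define

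$$\omega_l(r)=\int_0^r\max\left\{0,1-\frac{\operatorname{dist}(\xi,Z_l)}{N\sigma}\right\}d\xi,$$

$$Q(v)=\frac12\sum_l\lambda_lv_l^2,\qquad \psi(v)=-\sigma\sum_l\lambda_l\,\omega_l(v_l).$$

Then $\omega_l'=1$ on $Z_l$. We also have $|\omega_l|\le(N+2)N\sigma$, $|\omega_l'|\le1$ and $|\omega_l''|\le1/(N\sigma)$. It follows that

$$|\psi|\le N^4\sigma^2,\qquad\|\nabla\psi\|\le N^2\sigma,\qquad\|\nabla^2\psi\|\le1/N.$$

Lemma 3 yields a function $f'$ on $U\oplus V$ with the curvature bounds of a $(j,t+2,\cdot)$-state. Its minimizer is $c'=(c,\sigma\mathbf 1)$, because $\sigma\in Z_l$ for every $l$.

We claim that the stage generates on $f'$ the points

$$u_m'=\left(u_m,\ (\sigma y_m(\lambda_l))_l\right).$$

Indeed, at $u_i'$ the $U$-component of $\nabla f'$ is $\nabla f(u_i)$, since $\nabla\chi(u_i)=0$. Its $l$-th component in $V$ is $\sigma\lambda_l(y_i(\lambda_l)-s_i)$. The claim follows by induction from (3) and $b_m\in U$. Looking at the coordinate $l=m$, we obtain

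$$\|u_m'-c'\|\ge\sigma|p_m(\lambda_m)|\ge\sigma e^{-E_j(p_m)}. \tag{9}$$

In case (b), inequality (4) provides a candidate scale with $2^jE_j(p_{n+1})\le16n/J$. Together with (9), this proves Proposition 2 (b).

In case (a), we sum (4) over the $n$ queries and choose a candidate scale with

$$\sum_{m=1}^n2^jE_j(p_m)\le16n^2/J.$$

Let $\delta'=\sigma\exp(-n2^{-j}/\sqrt J)$, and let $R$ be the number of queries of the stage with $\|u_m'-c'\|<\delta'$. By (9), each of them has $2^jE_j(p_m)>n/\sqrt J$. Hence

$$R\le\min\{n,\ 16n/\sqrt J\}. \tag{10}$$

### B.3 Hiding a chain

We apply Lemma 3 again, now to $f'$, the radius $\delta'$ and the points $u_m'$. The new space has coordinates $z_1,\dots,z_{R+1}$. Put $\sigma'=\delta'N^{-5}$.

Let $\phi$ be the even function with $\phi(0)=0$ whose derivative on $[0,\infty)$ equals $r/8$ for $r\le\sigma'$, then decreases with slope $-1/(4N)$ until it reaches zero, and vanishes afterwards. With the constant $z_0=\sigma'$, define

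$$Q(z)=\frac{4^{-j}}2\|z\|^2,\qquad\psi(z)=\sum_{i=0}^R\phi(z_i-z_{i+1}).$$

We have $0\le\phi\le N\sigma'^2$ and $|\phi'|\le\sigma'/8$, and the difference operator has norm at most two. Therefore

$$|\psi|\le N^4\sigma'^2,\qquad\|\nabla\psi\|\le N^2\sigma',\qquad-\tfrac1NI\preceq\nabla^2\psi\preceq\tfrac12I.$$

Lemma 3 yields a function $f''$ with the curvature bounds of a $(j,t+4,\cdot)$-state. We answer the stage using $f''$. Each of the three enlargements of $U$ has added at most $N+1$ dimensions.

The components of the queries in $U\oplus V$ are still $u_m'$, because the gradient of the new gate $\chi$ vanishes at these points. The $z$-component of the gradient is $4^{-j}z+\chi(u_m')\nabla\psi(z)$, and $\chi(u_m')\ne0$ for at most $R$ queries. If $z$ is supported on the first $i$ coordinates, then $\nabla\psi(z)$ is supported on the first $i+1$. By (3), every query of the stage therefore has $z_{R+1}=0$. So does every earlier query.

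It remains to locate the minimizer. Let $\theta>0$ satisfy $\cosh\theta=1+4\cdot4^{-j}$, so that $\theta\le3\cdot2^{-j}$, and set

$$z_i^*=\sigma'\,\frac{\cosh((R+\frac32-i)\theta)}{\cosh((R+\frac32)\theta)},\qquad0\le i\le R+2.$$

Then $z_0^*=\sigma'$, $z_{R+2}^*=z_{R+1}^*$, and $0\le z_i^*-z_{i+1}^*\le\sigma'$. Moreover,

$$4^{-j}z_i^*+\tfrac18(2z_i^*-z_{i-1}^*-z_{i+1}^*)=0,\qquad1\le i\le R+1.$$

Hence $(z_1^*,\dots,z_{R+1}^*)$ minimizes $Q+\psi$. By (10), the distance from any query to the minimizer of $f''$ is at least

$$z_{R+1}^*\ge\sigma'e^{-(R+1)\theta}\ge\delta N^{-10}e^{-3/2}\exp\left(-49\,n2^{-j}/\sqrt J\right)\ge\delta^+.$$

This proves Proposition 2 (a). $\square$
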